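# STOCHASTIC VARIATIONAL INEQUALITIES IN THE PLANE CANNOT BE APPROXIMATED BY CONVEX STOCHASTIC PROGRAMS OF BOUNDED TOTAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized gap function turns a stochastic variational inequality into an optimization problem, but not into a stochastic program. This paper studies whether any reduction to stochastic programs exists. A reduction may solve several convex stochastic programs with arbitrary integrands, choosing each one from the solution sets of the previous ones. Consider strongly monotone Lipschitz problems, with fixed constants, on the unit ball of $\Re^n$, $n\ge2$. It is proved that a deterministic reduction with error at most $\varepsilon$ for every distribution needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ variables in total. The bound already holds for zero-sum games with one scalar strategy per player. A single convex program with $O(n\log(1/\varepsilon))$ variables suffices, so for fixed $n$ the bound is optimal up to the iterated logarithm.

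**Key words** Elicitation complexity, gap function, lower bound, stochastic programming, stochastic variational inequality.

## 1 Introduction

Variational inequalities describe equilibria in economics, transportation and game theory, and much of their theory comes from relating them to optimization [1]. With random data, the basic problem is to find $x^*\in S$ such that

$$(x-x^*)^{\mathrm T}\mathrm E[F(x^*,\omega)]\ge0,\qquad\forall x\in S,\tag{1}$$

where $S\subset\Re^n$ is closed and convex. Suppose that $F(\cdot,\omega)$ is the gradient of a convex function, as every continuous monotone map on the line is. Then (1) is the optimality condition of a convex stochastic program

$$\min_{z\in Z}\ \mathrm E[\varphi(z,\omega)].\tag{2}$$

For general $F$, Gürkan, Özge and Robinson [2] approximated (1) directly. Jiang and Xu [3] and Wang, Lin, Gao and Ali [4] passed to optimization through Fukushima's regularized gap function [5],

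$$g(x)=\max_{y\in S}\Big\{(x-y)^{\mathrm T}\mathrm E[F(x,\omega)]-\frac\alpha2\|x-y\|_G^2\Big\}.\tag{3}$$

In [4], the sample average approximation of (3) is shown to converge, and its output is assessed by independent replications, as is customary for stochastic programs [6]. However, (3) is not of the form (2). The expectation lies inside the maximum, so sampling gives a biased objective and the theory of (2) does not apply directly.

We ask whether a better reformulation could remove this defect. We allow auxiliary variables, arbitrary convex integrands and an error $\varepsilon$. We also allow several programs to be solved in turn, as in the classical projection and relaxation methods [7]. Let $m_n(\varepsilon)$ be the least total number of variables with which this can be done for all distributions satisfying the monotonicity and Lipschitz conditions of Section 2. We prove that, for $n\ge2$ and small $\varepsilon$,

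$$c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ m_n(\varepsilon)\ \le\ n\lceil32\log(2/\varepsilon)\rceil,\tag{4}$$

where $c>0$ is an absolute constant. The lower bound is the main result. One variable gives the exact solution on the line, whereas in the plane no fixed number of variables gives arbitrarily accurate solutions. The lower bound also covers smooth nonconvex programs whose stationary points are all global minimizers.

The closest earlier work concerns elicitation complexity, the number of variables needed to recover a statistic by minimizing one expected loss [8, 9]. Lower bounds for convex losses have been obtained by showing that the level sets of the statistic contain no large affine subspace [10, 11]. This method cannot give more than $n$ for (1), because the $n$ linear equations fixing $\mathrm E[F(x^*,\omega)]$ already preserve the solution. Jia [12] recently used central moments to show that exact elicitation can require arbitrarily many more variables than the number of equations identifying a statistic. A central moment, however, is computed exactly by two successive programs in one variable each. To our knowledge, (4) is the first unbounded lower bound for a statistic identified by a fixed number of equations that allows both approximation and successive programs.

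The proof studies the optimal value of a program as a function of the distribution. After a change of sign this function is convex. We show that it cannot be affine along a twisted ring of segments while being curved across them. This lets us remove one variable from the program, at the price of confining the solution to a smaller disc. The overall strategy is that of a resisting oracle [13].

Section 2 defines reductions and gives two lemmas on convex functions. Section 3 constructs the hard problems. Sections 4 and 5 prove the lower and upper bounds in (4).

## 2 Reductions to Stochastic Programs

Let $S$ be the closed unit ball of $\Re^n$, $n\ge2$. We identify an outcome $\omega$ with the map $F(\cdot,\omega)$ and call it a scenario. Let $\mathcal F$ be the set of maps $F:S\to\Re^n$ such that, for all $x,y\in S$:

A1) $(x-y)^{\mathrm T}(F(x)-F(y))\ge\frac12\|x-y\|^2$.

A2) $\|F(x)-F(y)\|\le2\|x-y\|$ and $\|F(x)\|\le2$.

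A distribution is a Borel probability measure $P$ on $\mathcal F$ with the uniform topology. Its mean $f=\mathrm E_P[F]$ belongs to $\mathcal F$, so (1) has a unique solution $x^*(P)$ [1].

**Definition 1** A program of dimension $r\ge1$ consists of a convex set $Z\subset\Re^r$ and a real function $\varphi(z,F)$, defined for $F\in\mathcal F$ and for $z$ in an open convex set containing $Z$. We require that $\mathrm E_P[\varphi(\cdot,F)]$ be finite and attain its minimum over $Z$ for every $P$. The program is regular if one of the following holds:

i) $\varphi(\cdot,F)$ is convex for every $F$;

ii) $\varphi(\cdot,F)$ is differentiable for every $F$, and for every finitely supported $P$, each first-order stationary point of $\mathrm E_P[\varphi(\cdot,F)]$ on $Z$ is a global minimizer.

Some restriction is needed, since otherwise one real variable can encode a whole distribution [9].

**Definition 2** A reduction of size $m$ is a deterministic procedure that submits regular programs one after another and receives the full solution set of each under the unknown $P$. Each program, and the final output $\hat x(P)\in\Re^n$, may depend arbitrarily on the previous answers. The dimensions of the programs add up to at most $m$ on every run. We write $m_n(\varepsilon)$ for the least size of a reduction with $\|\hat x(P)-x^*(P)\|\le\varepsilon$ for all $P$.

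For example, the expectation of any bounded measurable function $\psi(F)$ costs one variable, through $\varphi(z,F)=(z-\psi(F))^2$.

**Definition 3** Let $W$ be convex on an open convex subset $U$ of a finite-dimensional space. We say that $W$ has order at most $r$ if every point of $U$ lies in an affine subspace $\Phi$ of codimension at most $r$ such that $W$ is affine on all of $\Phi\cap U$.

This property is preserved under composition with an affine map into $U$ and under addition of an affine function. We shall also use the following fact repeatedly. Suppose that an affine minorant $T$ of $W$ touches $W$ at $\xi$, and that $W$ is affine on a convex set containing $\xi$ in its relative interior. Then $W=T$ on that set.

The first part of the next lemma is the argument of [10, 11].

**Lemma 1** *Let $P_\theta$, $\theta\in\Theta$, be mixtures of a fixed finite list of scenarios, with positive weights that are affine in $\theta$, where $\Theta$ is open and convex. For a regular program of dimension $r$, put $V(\theta)=-\min_{z\in Z}\mathrm E_{P_\theta}[\varphi(z,F)]$. Then:*

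1) *$V$ is convex and has order at most $r$;*

2) *if $V$ is affine on a relatively open convex set, then the solution set of the program is the same at all points of that set.*

*Proof* The function $V$ is a maximum of affine functions. Let $z$ be optimal at $\theta$, and denote the scenarios by $F_i$ and their weights by $\pi_i(\theta)$. There are gradients or subgradients $g_i$ of $\varphi(\cdot,F_i)$ at $z$ such that $-\sum_i\pi_i(\theta)g_i$ is normal to $Z$ at $z$. The points $\theta'$ with $\sum_i\pi_i(\theta')g_i=\sum_i\pi_i(\theta)g_i$ form an affine subspace of codimension at most $r$. By regularity, $z$ is optimal at each such $\theta'\in\Theta$, so $V$ is affine there. This proves 1).

If $z$ is optimal at one point of the set in 2), then $\theta\mapsto-\mathrm E_{P_\theta}[\varphi(z,F)]$ is an affine minorant touching $V$ at that point. It therefore equals $V$ on the whole set, and $z$ is optimal throughout. ∎

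**Lemma 2** *Let $\Psi$ be convex and continuous on $U\times[-2,2]$, and of order at most $r\ge1$ on $U\times(-2,2)$. Suppose that for no $\zeta\in U$ is the minimum of $\Psi(\zeta,\cdot)$ attained at $\pm2$. Then $\widetilde W(\zeta)=\min_{|s|\le2}\Psi(\zeta,s)$ is convex and has order at most $r-1$.*

*Proof* Convexity is standard. Fix $\zeta_0$, a minimizer $s_0$ of $\Psi(\zeta_0,\cdot)$, and an affine minorant $T$ of $\widetilde W$ touching at $\zeta_0$. Let $\Phi$ be the affine subspace through $(\zeta_0,s_0)$ given by Definition 3. Since $\Psi(\zeta,s)\ge\widetilde W(\zeta)\ge T(\zeta)$, with equality at $(\zeta_0,s_0)$, one has

$$\Psi(\zeta,s)=\widetilde W(\zeta)=T(\zeta)$$

on $\Phi\cap(U\times(-2,2))$. By continuity, this also holds on $\Phi\cap(U\times[-2,2])$.

By hypothesis, the convex set $\Phi\cap(U\times\Re)$ then never reaches $s=\pm2$, so it lies in $U\times(-2,2)$. In particular, $\Phi$ does not contain the $s$-direction. Its projection to the $\zeta$-space thus has codimension at most $r-1$, and $\widetilde W=T$ on the intersection of this projection with $U$. ∎

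## 3 A Family of Hard Problems

We work in $\Re^2$. For $n>2$, all the perturbations below act on the first two coordinates only.

Put $R(x_1,x_2)=(-x_2,x_1)$, and for a smooth function $K$ write $\nabla^*K=(\partial_1K,-\partial_2K)$. Fix a smooth function $\chi$ that equals 1 for $\|x\|\le1$ and vanishes for $\|x\|\ge2$. For an integer $k\ge16$, let

$$\lambda=8/k,\qquad e_j=\big(\cos(2\pi j/k),\ \sin(2\pi j/k)\big),$$

with $j$ taken modulo $k$. Distinct points $e_j$ are at distance at least $4/k$. Define

$$b_1=\nabla^*[x_1\chi(x/k)],\qquad b_2=-\nabla^*[x_2\chi(x/k)],$$

$$b_3=\lambda\nabla^*\Big[\chi(x/2)\Big(x_1x_2-\sum_j(x-e_j)_1(x-e_j)_2\,\chi(k(x-e_j))\Big)\Big].$$

These fields vanish for $\|x\|\ge2k$. The terms of the last sum have nonoverlapping supports and second derivatives bounded independently of $k$. Hence each $b_i$ is $(C_0/k)$-Lipschitz for an absolute constant $C_0\ge1$. For $y=(a,t)\in\Re^2\times\Re$, write $y\cdot b=a_1b_1+a_2b_2+tb_3$. Direct computation gives

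$$y\cdot b(x)=a-\lambda tRe_j\qquad\text{whenever }\|x-e_j\|\le1/k.\tag{5}$$

Now fix $m\ge1$ and $\delta\in(0,1/2]$, and set

$$d=2m+1,\qquad p=dm+1,\qquad M=3pd,\qquad k=\lceil10C_0M/\delta\rceil.$$

In particular, $k\ge\max\{16,10p,d\}$.

We arrange rescaled copies of these fields in a tree with levels $l=1,\dots,d$. Let

$$\sigma_l=(2k)^{-1}(4k^5)^{-(l-1)}.$$

A node $\nu$ of level $l$ has a center $c_\nu$ and a color in $\{1,\dots,p\}$. It carries the three fields $b_\nu(x)=\sigma_l\,b((x-c_\nu)/\sigma_l)$, which vanish outside the open disc $\Delta_\nu$ of center $c_\nu$ and radius $2k\sigma_l$. Its $j$th plateau is the disc of center $c_\nu+\sigma_le_j$ and radius $\sigma_l/k$.

The root has center 0 and color 1. For each $j$ and each color $\gamma$, a node $\nu$ of level $l<d$ has one child of color $\gamma$ with center

$$c_\nu+\sigma_l(1+\gamma k^{-4})e_j.\tag{6}$$

The disc of this child has radius $\sigma_lk^{-4}/2$ and lies in the $j$th plateau of $\nu$. Consequently, the discs of any one level are disjoint, and all discs lie in the unit disc.

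Let $B_{l,\gamma,i}$ be the sum of the $i$th fields of all nodes of level $l$ and color $\gamma$; an empty sum is zero. Each of these $M$ fields is $(C_0/k)$-Lipschitz and vanishes outside the unit disc. Put $Y=(\Re^3)^p$. For $\theta=(\theta^1,\dots,\theta^d)$ in the cube $\Theta=\{\theta\in Y^d:\|\theta\|_\infty<10\}$, define

$$q_\theta=\sum_{l=1}^d\theta^l\cdot B_l,\qquad \theta^l\cdot B_l=\sum_{\gamma,i}\theta^l_{\gamma,i}B_{l,\gamma,i}.$$

Let $P_\theta$ give the weights $(1\pm\theta^l_{\gamma,i}/10)/(2M)$ to the $2M$ scenarios

$$x\mapsto x\mp10M\,B_{l,\gamma,i}(x).\tag{7}$$

Each scenario differs from the identity by a $\delta$-Lipschitz map bounded by $\delta$, so it belongs to $\mathcal F$. For $n=2$, it equals $\nabla^*K$ for a smooth, strongly convex–concave payoff $K$.

The mean of $P_\theta$ is $x-q_\theta(x)$. Thus a fixed point of $q_\theta$ in the unit disc is the solution $x^*(P_\theta)$.

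## 4 The Lower Bound

We maintain a set of distributions that the reduction has not yet distinguished. It is parametrized as follows.

**Definition 4** A configuration $\mathcal C$ of level $l$ consists of a node $\nu$ of level $l$ and subspaces $K_{l+1},\dots,K_d$ of $Y$, each of codimension at most $lm$. With $\rho_l=10-l/k\in[9,10)$, its domain is

$$U(\mathcal C)=\{(y,h)\in\Re^3\times K_{l+1}\times\dots\times K_d:\ \|y\|_\infty<3,\ \|h\|_\infty<\rho_l\}.$$

A point $(y,h)$ of the domain determines the field

$$q^{\mathcal C}_{(y,h)}=c_\nu+y\cdot b_\nu+\sum_{i>l}h^i\cdot B_i\qquad\text{on }\Delta_\nu.$$

**Definition 5** A segment $\{\xi+\eta w:|\eta|\le1\}\subset U(\mathcal C)$ is pinned at level $l'\ge l$ if:

i) the components $h^i$ of its points vanish for all $i>l'$;

ii) there are an index $j$ and a node $\mu$ of level $l'$, equal to $\nu$ or descending from it, such that for all $|\eta|\le1$,

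$$q^{\mathcal C}_{\xi+\eta w}\equiv c_\mu+\sigma_{l'}(1+\eta k^{-2})e_j\qquad\text{on the $j$th plateau of }\mu.$$

We identify $y\in\Re^3$ with $(y,0)$, and put

$$\xi_j=(e_j,0),\qquad w_j=k^{-2}\xi_j,\qquad v_j=(\lambda Re_j,1).$$

By (5), the segment $\{\xi_j+\eta w_j\}$ is pinned at level $l$. Also by (5), moving in the direction $v_j$ does not change the field on the $j$th plateau of $\nu$.

The next lemma is where the second dimension is used. It shows that, at some $\xi_j$, curvature in the direction $w_j$, which moves the solution, is controlled by curvature in the direction $v_j$, which does not. The idea is related to the twisted polygons that give nonregular subdivisions [14].

**Lemma 3** *Let $W$ be convex on $U(\mathcal C)$. There exist an index $j$, an affine minorant $T$ touching $W$ at $\xi_j$, a vector $v\in\{v_j,-v_j\}$ and a number $J\ge0$ such that*

$$(W-T)(\xi_j+v)=J,\qquad(W-T)(\xi_j\pm w_j)\le kJ.$$

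*Proof* For each $j$, choose an affine minorant $T_j$ touching $W$ at $\xi_j$. Let $(g_j,\tau_j)$ be its gradient with respect to $y=(a,t)$. Put

$$D_j=W-T_j\ge0,\qquad L_j(t)=\xi_j+tv_j,\qquad J=\max_j\max_{|t|\le1}D_j(L_j(t)).$$

Let $E_j=T_{j+1}-T_j=D_j-D_{j+1}$, and let

$$\beta_j=E_j(\xi_{j+1})-E_j(\xi_j)=(g_{j+1}-g_j)^{\mathrm T}(e_{j+1}-e_j).$$

Then $\beta_j=D_j(\xi_{j+1})+D_{j+1}(\xi_j)\ge0$. One has $E_j(L_j(1))\le J$ and $E_j(L_{j+1}(-1))\ge-J$. Subtracting these inequalities gives

$$-\beta_j+\lambda(g_{j+1}-g_j)^{\mathrm T}R(e_j+e_{j+1})+2(\tau_{j+1}-\tau_j)\le2J.$$

Now $R(e_j+e_{j+1})=\cot(\pi/k)(e_{j+1}-e_j)$, and $\lambda\cot(\pi/k)\ge2$ because $\tan(\pi/k)\le4/k$. Hence $\beta_j+2(\tau_{j+1}-\tau_j)\le2J$. Summing around the ring, one obtains

$$\sum_j\beta_j\le2kJ.\tag{8}$$

Fix an index $j$ at which the maximum defining $J$ is attained. By convexity, it is attained at $t=1$ or $t=-1$. This determines $v$, and we take $T=T_j$.

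Let $i=j\pm1$. The function $T_i-T_j=D_j-D_i$ is affine along $L_i$. It is at most $2kJ$ at $t=0$ by (8), and at least $-J$ for $|t|\le1$. It is therefore at most $(4k+1)J$ for $|t|\le1$, and so

$$D_j(L_i(t))\le(4k+2)J,\qquad|t|\le1.$$

With $\phi=2\pi/k$, the midpoint of $L_{j+1}(t)$ and $L_{j-1}(-t)$ is $(\cos\phi-\lambda t\sin\phi)\xi_j$. Moreover,

$$\cos\phi+\lambda\sin\phi-1=\sin\phi\,\big(\lambda-\tan(\phi/2)\big)\ge16/k^2,$$

and $\cos\phi-\lambda\sin\phi\le1-16/k^2$. Thus both points $\xi_j\pm16w_j$ are such midpoints. By convexity and $D_j(\xi_j)=0$, it follows that $D_j(\xi_j\pm w_j)\le(4k+2)J/16\le kJ$. ∎

The following lemma moves the solution into a child whose parameters can be varied within a prescribed subspace.

**Lemma 4** *Let $\{\xi+\eta w\}\subset U(\mathcal C)$ be pinned at a level $l'<d$. Let $N$ be a subspace of codimension at most $m$ in the space spanned by $U(\mathcal C)$. Then there exist a configuration $\mathcal C'$ of level $l'+1$, whose node $\nu'$ lies in the plateau of Definition 5, a number $0<\eta_0\le1/(10k)$, and a linear map $\iota$ with values in $N$, such that for all $\zeta\in U(\mathcal C')$,*

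$$\xi\pm\frac{\iota\zeta}{1-\eta_0}\in U(\mathcal C),\qquad q^{\mathcal C}_{\xi+\eta_0w+\iota\zeta}=q^{\mathcal C'}_\zeta\quad\text{on }\Delta_{\nu'}.\tag{9}$$

*The vector $\iota\zeta$ has nonzero components only at levels greater than $l'$, and it agrees with $\zeta$ at levels greater than $l'+1$.*

*Proof* For $i>l'$, let $K_i'$ consist of those vectors of $K_i$ that belong to $N$ when placed at level $i$, with all other components zero. Its codimension in $Y$ is at most $(l+1)m\le(l'+1)m\le dm$.

Write $K'_{l'+1}$ as the kernel of a matrix with at most $dm$ independent rows and $3p$ columns. Choose a basis among the columns with the largest absolute determinant. By Cramer's rule, every column is a combination of the basic ones with coefficients in $[-1,1]$. Since $p>dm$, some color $\gamma$ has no basic column. Hence there is a linear map $y\mapsto\hat y\in K'_{l'+1}$ such that the color-$\gamma$ part of $\hat y$ is $y$ and $\|\hat y\|_\infty\le3\|y\|_\infty$. If the matrix has no rows, take $\gamma=1$ and set the other parts to zero.

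Let $\nu'$ be the child of color $\gamma$ in the given plateau, and let $\mathcal C'$ consist of $\nu'$ and $K'_{l'+2},\dots,K'_d$. Put $\eta_0=\gamma/k^2\le1/(10k)$. Let $\iota(y,h)$ have the component $\hat y$ at level $l'+1$, the components $h$ at the later levels, and zeros elsewhere. Then $\iota$ takes values in $N$, and

$$\|\iota\zeta\|_\infty<\rho_{l'+1}\le(1-\eta_0)\rho_l,\qquad\zeta\in U(\mathcal C').$$

Since $\xi$ vanishes at the levels where $\iota\zeta$ can be nonzero, the first part of (9) follows. The point $\xi+\eta_0w+\iota\zeta$ lies in $U(\mathcal C)$ by convexity.

On $\Delta_{\nu'}$, the field of $\xi+\eta_0w$ equals $c_{\nu'}$ by (6) and Definition 5. The other nodes of level $l'+1$ contribute nothing there, so $\hat y\cdot B_{l'+1}=y\cdot b_{\nu'}$. This proves the second part of (9). ∎

We now show that each level of the tree absorbs one variable.

**Lemma 5** *Let $\mathcal C$ have level $l$, and let $W$ be convex of order at most $r$ on $U(\mathcal C)$, where $r\le m$ and $l+r\le d$. Then $W$ is affine on some segment pinned at a level at most $l+r$.*

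*Proof* We use induction on $r$. If $r=0$, then $W$ is affine, and any of the segments $\{\xi_j+\eta w_j\}$ will do.

Let $r\ge1$. Take $j,T,v,J$ from Lemma 3 and put $H(u)=(W-T)(\xi_j+u)\ge0$. If $J=0$, then $W=T$ on $\{\xi_j+\eta w_j\}$ and we are done. Suppose that $J>0$.

Let $\xi_j+N$ be the affine subspace given by Definition 3, so that $H$ vanishes on $N$ wherever it is defined. Apply Lemma 4 to $\{\xi_j+\eta w_j\}$ and $N$, and put $u(\zeta)=\eta_0w_j+\iota\zeta$. By (9) and convexity,

$$H(\pm u(\zeta))\le\eta_0H(\pm w_j)+(1-\eta_0)H\Big(\pm\frac{\iota\zeta}{1-\eta_0}\Big)\le\eta_0kJ\le\frac J{10}.$$

For $|s|\le2$, the point $\xi_j+u(\zeta)+sv$ lies in $U(\mathcal C)$, because its $y$-part satisfies $\|a\|\le1+k^{-2}+2\lambda<3$ and $|t|\le2$. Define

$$\Psi(\zeta,s)=H(u(\zeta)+sv)-sJ/2,\qquad\zeta\in U(\mathcal C'),\ |s|\le2.$$

Then $\Psi(\zeta,0)\le J/10$ and $\Psi(\zeta,-2)\ge J$. Since $v$ is the midpoint of $u(\zeta)+2v$ and $-u(\zeta)$, one also has

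$$\Psi(\zeta,2)\ge2H(v)-H(-u(\zeta))-J\ge9J/10.$$

By Lemma 2, the function $\widetilde W(\zeta)=\min_{|s|\le2}\Psi(\zeta,s)$ has order at most $r-1$ on $U(\mathcal C')$. As $\mathcal C'$ has level $l+1$, the induction hypothesis gives a segment $\zeta(\eta)$, $|\eta|\le1$, which is pinned at a level at most $l+r$ and on which $\widetilde W$ is affine.

Choose minimizers $s(\pm1)$ of $\Psi(\zeta(\pm1),\cdot)$, and extend $s(\eta)$ affinely. Convexity of $\Psi$ gives $\Psi(\zeta(\eta),s(\eta))\le\widetilde W(\zeta(\eta))$, and the reverse inequality holds by definition. Consequently, $W$ is affine on the segment

$$\xi_j+u(\zeta(\eta))+s(\eta)v,\qquad|\eta|\le1.$$

It remains to check that this segment is pinned. At levels greater than $l+1$ its components are those of $\zeta(\eta)$. The vector $v$ contributes nothing to the field on the $j$th plateau of $\nu$, which contains $\Delta_{\nu'}$. By (9), the field on $\Delta_{\nu'}$ is therefore $q^{\mathcal C'}_{\zeta(\eta)}$. Hence the segment is pinned at the same level as $\zeta(\eta)$. ∎

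**Theorem 1** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $m\ge1$ and $0<\delta\le1/2$. There is a list of at most $72m^3$ smooth scenarios in $\mathcal F$, each differing from the identity by a $\delta$-Lipschitz map, such that every reduction of size $m$ satisfies*

$$\|\hat x(P)-x^*(P)\|\ge(Cm^3/\delta)^{-12m-2}$$

*for some distribution $P$ supported on the list. For $n=2$, every scenario in the list is the operator of a strongly convex–concave zero-sum game.*

*Proof* We use the scenarios (7), whose number is $2M\le72m^3$. Suppose that the reduction has submitted programs of total dimension $m'$. We maintain a configuration $\mathcal C$ of level $l\le2m'+1$, with node $\nu$, and an affine map $A:U(\mathcal C)\to\Theta$ such that:

a) $q_{A\xi}=q^{\mathcal C}_\xi$ on $\Delta_\nu$ for all $\xi\in U(\mathcal C)$;

b) all distributions $P_{A\xi}$ have produced the same answers.

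Initially, $\nu$ is the root and $K_i=Y$ for all $i$. The map $A$ places $y$ in color 1 of level 1, sets the other colors of that level to zero, and copies $h$.

By b), the next program is the same for all $P_{A\xi}$. Let $r\ge1$ be its dimension, so that $m'+r\le m$ and $l+r<d$. By Lemma 1, the function $W=V\circ A$ has order at most $r$. By Lemma 5, it is affine on a segment $\{\xi+\eta w\}$ pinned at some level $l'\le l+r$.

Let $T$ be an affine minorant touching $W$ at $\xi$, and let $\xi+N$ be the affine subspace given by Definition 3. Then $W=T$ on the segment and on $(\xi+N)\cap U(\mathcal C)$. Apply Lemma 4. The point $\xi+\eta_0w+\iota\zeta$ is a convex combination of $\xi+w$ and $\xi+\iota\zeta/(1-\eta_0)$, so $W=T$ there for every $\zeta\in U(\mathcal C')$.

Replace $\mathcal C$ by $\mathcal C'$ and $A$ by $\zeta\mapsto A(\xi+\eta_0w+\iota\zeta)$. Property a) follows from (9). The image of the new map is a relatively open convex subset of the old image, and $V$ is affine on it. Property b) therefore follows from Lemma 1. The level has increased by at most $r+1\le2r$.

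When the reduction stops, it returns the same point for all $P_{A\xi}$, and $l\le d$. Take $h=0$ and $y=(\pm e_0,0)$. By a) and (5), the corresponding fields have the fixed points $c_\nu\pm\sigma_le_0$. These are the two solutions, and their distance is $2\sigma_l$. For one of the two distributions, the error is thus at least

$$\sigma_l\ge\sigma_d=(2k)^{-1}(4k^5)^{-2m}\ge k^{-12m-2}.$$

Since $k\le Cm^3/\delta$ for an absolute constant $C$, the proof is complete. ∎

**Corollary 1** *There are absolute constants $c,\varepsilon_0>0$ such that*

$$m_n(\varepsilon)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

*for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$. In particular, no reduction of finite size is exact on $\mathcal F$.*

*Proof* Let a reduction of size $m\ge1$ have error at most $\varepsilon$. Theorem 1 with $\delta=1/2$ gives $\log(1/\varepsilon)\le(12m+2)\log(2Cm^3)$. If $m>\log(1/\varepsilon)$, there is nothing to prove. Otherwise $\log(2Cm^3)=O(\log\log(1/\varepsilon))$, and the bound follows. ∎

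The two solutions in the proof are zeros of the mean map. The obstruction therefore does not come from the constraint $x\in S$.

## 5 A Convex Reformulation Scheme

The projection method gives a reduction of size $O(n\log(1/\varepsilon))$. We show that a single convex program has the same size, by weighting the iterations in a rapidly decreasing order. Fix $0<\varepsilon<1$, and put $I=\lceil32\log(2/\varepsilon)\rceil$ and $\eta=\varepsilon/8$.

**Step 1** For $z=(z_1,\dots,z_I)\in(\Re^n)^I$, define

$$X_1(z)=0,\qquad X_{t+1}(z)=\mathrm{Proj}_S\big(X_t(z)-z_t/8\big).$$

**Step 2** Let $Q_t(\cdot,F)$ be the convolution of $z\mapsto F(X_t(z))$ with a smooth probability density of compact support. By A2), the support can be taken so small that $\|Q_t(z,F)-F(X_t(z))\|\le\eta/2$ for all $t$, $z$ and $F\in\mathcal F$.

**Step 3** For a small $\beta\in(0,1)$, minimize over $Z=\{z:\|z_t\|\le3\text{ for all }t\}$ the expectation of

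$$\varphi(z,F)=\sum_{t=1}^I\beta^t\Big(\frac12\|z_t\|^2-z_t^{\mathrm T}Q_t(z,F)\Big).$$

**Step 4** Return $X_{I+1}(z)$, where $z$ is the minimizer.

**Theorem 2** *There is a $\beta$, depending only on $n$ and $\varepsilon$, such that $\varphi(\cdot,F)$ is smooth and strongly convex on $\{z:\|z_t\|<4\text{ for all }t\}$ for every $F\in\mathcal F$, and the scheme has error at most $\varepsilon$ for every distribution. Hence $m_n(\varepsilon)\le n\lceil32\log(2/\varepsilon)\rceil$.*

*Proof* The function $Q_t$ depends only on $z_1,\dots,z_{t-1}$ and is bounded by 2. Its first and second derivatives are bounded uniformly in $z$ and $F$. There is thus a constant $C_1$, independent of $\beta$ and $F$, such that on the stated set

$$\zeta^{\mathrm T}\nabla^2_z\varphi\,\zeta\ \ge\ \sum_t\beta^t\Big(\frac12\|\zeta_t\|^2-C_1\sum_{s<t}\|\zeta_s\|^2\Big)\ \ge\ \Big(\frac12-\frac{C_1\beta}{1-\beta}\Big)\sum_t\beta^t\|\zeta_t\|^2.$$

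This proves strong convexity for small $\beta$.

The gradient of the expected objective with respect to $z_t$ is $\beta^t(z_t-\mathrm E_P[Q_t]+\omega_t)$. Here $\omega_t$ collects the later terms and is $O(\beta)$ uniformly in $z\in Z$ and $P$. Decrease $\beta$ so that $\|\omega_t\|\le\eta/2$. At the minimizer, $z_t$ is the projection of $\mathrm E_P[Q_t]-\omega_t$ onto the ball of radius 3. That vector already lies in the ball, so

$$\|z_t-f(X_t(z))\|\le\eta.$$

By A1) and A2), the map $x\mapsto\mathrm{Proj}_S(x-f(x)/8)$ is a contraction with factor $\sqrt{15/16}\le31/32$, and its fixed point is $x^*(P)$. Therefore

$$\|X_{t+1}-x^*(P)\|\le\frac{31}{32}\|X_t-x^*(P)\|+\frac\eta8.$$

It follows that $\|X_{I+1}-x^*(P)\|\le(31/32)^I+4\eta\le\varepsilon$. ∎

This program is badly conditioned. Its purpose is to show that the size in Corollary 1 is nearly attained.

## 6 Conclusions

We have shown that strongly monotone Lipschitz stochastic variational inequalities in any fixed dimension $n\ge2$ need $(\log(1/\varepsilon))^{1+o(1)}$ variables when they are solved to accuracy $\varepsilon$ through regular stochastic programs. This holds both for one program and for an adaptive sequence. An exact reformulation of bounded size must therefore leave that class, as the gap function (3) does by depending nonlinearly on the expectation.

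The bounds in (4) still differ by the factor $\log\log(1/\varepsilon)$, and we have not determined the dependence on $n$. The hard scenarios are smooth, but their second derivatives grow with $m$. The lower bound therefore does not apply to classes with uniformly bounded second derivatives, where Newton steps become available.
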